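# A Short Proof of the Posterior Bounds for Two Near-ignorance Models on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

The purpose of this note is to simplify the proof of the main theorem of Mangili and Benavoli on near-ignorance priors for categorical data. For their normalized Gamma model with strength $s$, the theorem says that a nontrivial event seen $k$ times in $N\ge1$ trials has lower and upper posterior probabilities $(k-s)/N$ and $(k+s)/N$, truncated to $[0,1]$. We express the posterior mean through the logarithmic slope of the marginal likelihood under a rescaling of the prior. The bounds then follow from the monotonicity of the exponential function, and their sharpness from the finiteness of one prior moment. The proof uses no density on the simplex, no limiting posterior and no division into cases. The same method gives the exact bounds for their normalized 1/2-stable model.

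**Keywords.** Prior near-ignorance, normalized Gamma distribution, normalized stable distribution, marginal likelihood.

## 1 Introduction

Walley's *Imprecise Dirichlet Model* (IDM) [1] is the usual starting point for inference from categorical data when prior information is lacking. Suppose that $m\ge2$ categories have unknown chances $P=(P_1,\dots,P_m)$, and that $N\ge1$ independent trials produce the counts $n=(n_1,\dots,n_m)$. An event is a set $J\subset\{1,\dots,m\}$. We always assume that $J$ and its complement $J^c$ are nonempty, and for any vector $v$ we write $v_J=\sum_{j\in J}v_j$. Under a given prior, the posterior probability of $J$ is

$$
E[P_J|n]=\frac{E[P_JL(P)]}{E[L(P)]},\qquad L(p)=\prod_{j=1}^m p_j^{n_j}. \tag{1}
$$

Its infimum and supremum over a set of priors are denoted by $\underline E[P_J|n]$ and $\overline E[P_J|n]$. Since $P_J+P_{J^c}=1$,

$$
\underline E[P_J|n]=1-\overline E[P_{J^c}|n]. \tag{2}
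$$

For IDM with strength $s$, the two values are $n_J/(N+s)$ and $(n_J+s)/(N+s)$. They are unaffected by splitting or merging categories within $J$ or within $J^c$, a property called the *Representation Invariance Principle* (RIP).

Mangili and Benavoli [2] (see also [3]) built three alternatives to IDM from the *Normalized Infinitely Divisible* (NID) distributions of [4]. Their main result, [2, Theorem 1 and Corollary 1], gives the posterior bounds for a model based on Gamma variables and shows that this model also satisfies RIP. Their argument evaluates integrals over the simplex at limiting parameter values, with a separate analysis when these integrals diverge. As they point out, Benavoli and Zaffalon [5] obtained the same bounds for a different set of priors.

Here we derive the theorem from a single function of one variable, the marginal likelihood of a rescaled prior. The starting identity is classical. It is an instance of Fisher's identity, by which a marginal score is the conditional mean of a complete-data score (see [6]), and it is a relative of Tweedie's formula [7]. Similar identities for posterior means in exponential families appear in [8, 9]. Walley's bounded derivative model [10] already turns a bound on the logarithmic derivative of a prior into bounds on posterior means. Working with the variables before normalization is also standard [4, 11], and it is proposed as future work in [2, Sec. 8]. Our contribution is to use the identity in both directions, so that it yields the bounds and also their sharpness, truncation included.

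Section 2 states the identity. Section 3 applies it to the Gamma model and Section 4 to the 1/2-stable model. Section 5 compares the argument with that of [2]. The proofs are in the Appendix and use no result from the works cited.

## 2 Rescaling in the NID class

Let $X_1,\dots,X_m$ be strictly positive random variables and put $P_j=X_j/(X_1+\dots+X_m)$. The law of $P$ is called NID when the $X_j$ are independent and infinitely divisible. This section needs only their positivity.

Fix an event $J$ and a number $\lambda>0$. Divide each $X_j$ with $j\in J$ by $\lambda$, keep the other variables, and normalize. Call the resulting vector $P^\lambda$. Its law is the *rescaled prior*, whose marginal likelihood and posterior mean are

$$
M(\lambda)=E[L(P^\lambda)]\in(0,1],\qquad
E_\lambda[P_J|n]=\frac{E[P^\lambda_JL(P^\lambda)]}{M(\lambda)}.
$$

The original prior corresponds to $\lambda=1$.

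**Proposition 1.** *For every $\lambda>0$,*

$$
\frac{d\log M(\lambda)}{d\log\lambda}=N\,E_\lambda[P_J|n]-n_J. \tag{3}
$$

*Hence, for any real $c$,*

$$
E_\lambda[P_J|n]\le\frac{n_J+c}{N}\ \text{ for all }\lambda>0
\quad\Longleftrightarrow\quad
\lambda^{-c}M(\lambda)\ \text{ is nonincreasing}. \tag{4}
$$

*The same equivalence holds with "$\ge$" and "nondecreasing".* ■

See Appendix A.1 for the proof. We will read (4) from right to left to obtain a bound, and from left to right to show that the bound cannot be improved.

## 3 The normalized 2dof Gamma model

Let the $X_j$ be independent Gamma variables with shapes $\alpha_j>0$ and rates $\beta_j>0$, that is, with densities

$$
f_j(x)=\frac{\beta_j^{\alpha_j}}{\Gamma(\alpha_j)}\,x^{\alpha_j-1}e^{-\beta_jx},\qquad x>0. \tag{5}
$$

For a fixed $s>0$, the *Normalized 2dof Gamma* (N2dG) model consists of all the resulting laws of $P$ with $\sum_j\alpha_j=s$.

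In [2] the rates are also required to sum to one. This gives the same set of priors, because a common factor in the rates cancels on normalizing. Zero parameter values are used there as limits, and including such limits changes neither the infimum nor the supremum of (1).

Dividing $X_j$ by $\lambda$ replaces $\beta_j$ by $\lambda\beta_j$. Thus N2dG is closed under rescaling.

**Theorem 1** ([2, Theorem 1 and Corollary 1]). *Let $s>0$, $N\ge1$ and $\emptyset\ne J\subsetneq\{1,\dots,m\}$. In the N2dG model,*

$$
\underline E[P_J|n]=\max\left(0,\frac{n_J-s}{N}\right),\qquad
\overline E[P_J|n]=\min\left(1,\frac{n_J+s}{N}\right). \tag{6}
$$

■

See Appendix A.2 for the proof. Zero counts are allowed, and $J=\{i\}$ gives the bounds for a single chance $P_i$. RIP follows because (6) involves the data only through $n_J$ and $N$.

The proof also explains the truncation. As $\lambda\to0$, the rescaled prior concentrates on $P_J=1$, and by (3) the excess of $N\,E_\lambda[P_J|n]$ over $n_J$ is the local exponent with which $M(\lambda)$ decays. The likelihood limits this exponent to $N-n_J$ and the prior limits it to $s$. These are the two branches of the minimum in (6).

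## 4 The normalized 1/2-stable model

Now let the $X_j$ be independent with densities

$$
f_j(x)=\frac{\alpha_j}{\sqrt{2\pi}}\,x^{-3/2}\exp\left(-\frac{\alpha_j^2}{2x}\right),\qquad x>0, \tag{7}
$$

where $\alpha_j>0$. The *Normalized 1/2-Stable* (N1/2S) model consists of all the resulting laws of $P$. Dividing $X_j$ by $\lambda$ replaces $\alpha_j$ by $\alpha_j/\sqrt\lambda$, so this model is closed under rescaling too. For the same reason a common factor in the $\alpha_j$ cancels, and fixing their sum as in [2] leaves the model unchanged.

**Theorem 2.** *Let $N\ge1$ and $\emptyset\ne J\subsetneq\{1,\dots,m\}$, and let $k_J$ be the number of $j\in J$ with $n_j>0$. In the N1/2S model,*

$$
\underline E[P_J|n]=\frac{n_J-k_J/2}{N},\qquad
\overline E[P_J|n]=\frac{n_J+k_{J^c}/2}{N}. \tag{8}
$$

■

See Appendix A.3 for the proof. For $J=\{i\}$ this is [2, Theorem 2]. Indeed, the lower value is then $\max(0,(n_i-1/2)/N)$, the number $k_{J^c}$ is the $\hat m$ of that paper, and the upper value is at most one because $\hat m\le N-n_i$.

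## 5 Differences with the original proof

The only earlier proof of Theorem 1 that we have seen is the one in [2, Appendix A.1]. We have not been able to consult the journal version [3].

That proof starts from the density of $P$ on the simplex. For the upper expectation, it sets one rate to zero and reduces a multiple integral to a Beta integral by a change of variables. When $n_i+s>N$ the limiting integral diverges, so a second argument splits the integrals at $1-\varepsilon$ and compares their parts. The lower expectation has two further cases, and the extension to events is left as analogous. These computations show that the values in (6) are approached. The text does not include an argument that every other prior in the model stays between them.

Appendix A.2 proves both halves, for all events and all counts at once. It uses two facts about the Gamma distribution:

- The factor $e^{-\beta x}$ decreases with $\beta$. This gives the bound for every prior.
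- A Gamma variable of shape $a$ has finite moments of every order greater than $-a$. This gives sharpness.

No posterior distribution has to be identified, so it does not matter whether a limiting posterior is integrable.

For the stable model, [2, Appendix A.3] uses the relation $\overline E[P_i|n]=1-\sum_{j\ne i}\underline E[P_j|n]$. For a general set of priors only "$\le$" is automatic. Appendix A.3 below establishes the equality by showing that the lower bounds can be approached simultaneously.

## 6 Conclusions

The exact posterior bounds of the N2dG and N1/2S models follow from one differentiation of the marginal likelihood, together with a monotonicity observation and a moment estimate for each model. The sharpness argument requires the set of priors to be closed under rescaling. Rescaling changes a parameter that is held fixed in the inverse-Gaussian model of [2, Sec. 5], and we make no claim about that model or the conjecture attached to it.

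## A Appendix: Proofs

### A.1 Proof of Proposition 1

Put $S=X_J$ and $T=X_{J^c}$. Then

$$
P_J^\lambda=\frac{S/\lambda}{S/\lambda+T},\qquad
L(P^\lambda)=\lambda^{-n_J}(S/\lambda+T)^{-N}\prod_{j=1}^m X_j^{n_j},
$$

and therefore

$$
\frac{d\,L(P^\lambda)}{d\log\lambda}=(NP_J^\lambda-n_J)\,L(P^\lambda).
$$

The right side is at most $N$ in absolute value, so differentiation and expectation may be exchanged. Taking expectations and dividing by $M(\lambda)$ gives (3). The derivative of $\log(\lambda^{-c}M(\lambda))$ with respect to $\log\lambda$ is thus $NE_\lambda[P_J|n]-n_J-c$, which gives both equivalences. ■

### A.2 Proof of Theorem 1

Define $c$ by $\overline E[P_J|n]=(n_J+c)/N$. By (2), it suffices to prove that $c=\min(s,N-n_J)$ for every event $J$.

*Bound.* Take any prior in the model. Rescaling multiplies the rates in $J$ by $\lambda$, so (5) gives

$$
\lambda^{-\alpha_J}M(\lambda)=\int_{(0,\infty)^m}h(x)\exp\Big(-\lambda\sum_{j\in J}\beta_jx_j\Big)\,dx,
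$$

where $h\ge0$ collects the likelihood and the remaining factors of the densities, and does not depend on $\lambda$. The integral is nonincreasing in $\lambda$. By (4), $E[P_J|n]\le(n_J+\alpha_J)/N$. Since $\alpha_J\le s$ and $P_J\le1$, we obtain $c\le\min(s,N-n_J)$.

*Sharpness.* Let $r$ satisfy $0\le r<s$ and $r\le N-n_J$. Choose a prior with $\alpha_J>r$ and all rates equal to one. Then $S=X_J$ and $T=X_{J^c}$ are independent Gamma variables and $S$ has shape greater than $r$, so $E[(T/S)^r]<\infty$. Moreover,

$$
L(P^\lambda)\le(1-P_J^\lambda)^{N-n_J}\le(1-P_J^\lambda)^r\le(\lambda T/S)^r.
$$

All the rescaled priors belong to the model, so by (4) the function $\lambda^{-c}M(\lambda)$ is nonincreasing. Hence, for $0<\lambda\le1$,

$$
0<M(1)\le\lambda^{-c}M(\lambda)\le\lambda^{r-c}\,E[(T/S)^r].
$$

Letting $\lambda\to0$ forces $c\ge r$. The supremum of the admissible $r$ is $\min(s,N-n_J)$. ■

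### A.3 Proof of Theorem 2

Put $\ell_j=\max(0,(n_j-1/2)/N)$. In the first two steps we fix a category $i$ and rescale only $X_i$.

*Bound.* For any prior in the model, (7) gives

$$
\lambda^{1/2}M(\lambda)=\int_{(0,\infty)^m}h(x)\exp\left(-\frac{\alpha_i^2}{2\lambda x_i}\right)dx,
$$

with $h\ge0$ independent of $\lambda$. The integral is nondecreasing in $\lambda$. Proposition 1 with $c=-1/2$, together with $P_i\ge0$, yields $E[P_i|n]\ge\ell_i$.

*Sharpness.* Let $K=\{j\ne i:n_j>0\}$ and $k=|K|$, and define $c$ by $\overline E[P_i|n]=(n_i+c)/N$. Fix any prior and any $r\in(0,1/2)$. We have

$$
L(P^\lambda)\le\prod_{j\in K}(P_j^\lambda)^r\le\prod_{j\in K}(\lambda X_j/X_i)^r,
$$

where an empty product equals one. The model is closed under rescaling, so (4) and independence give, for $0<\lambda\le1$,

$$
0<M(1)\le\lambda^{-c}M(\lambda)\le\lambda^{rk-c}\,E[X_i^{-rk}]\prod_{j\in K}E[X_j^r].
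$$

These moments are finite, because the density (7) is $O(x^{-3/2})$ at infinity and vanishes faster than every power at zero. Letting $\lambda\to0$ gives $c\ge rk$, and letting $r\to1/2$ gives

$$
\overline E[P_i|n]\ge\frac{n_i+k/2}{N}=1-\sum_{j\ne i}\ell_j. \tag{9}
$$

*Events.* Given $J$, choose $i\notin J$. By the first step, applied to each category, every prior satisfies

$$
0\le E[P_J|n]-\ell_J\le\sum_{j\ne i}\big(E[P_j|n]-\ell_j\big)=1-\sum_{j\ne i}\ell_j-E[P_i|n].
$$

By (9), the right side can be made arbitrarily small. Thus $\underline E[P_J|n]=\ell_J=(n_J-k_J/2)/N$, and (2) gives the upper expectation. ■
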